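\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Failed states in classical shadow tomography with mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard $2^n+1$ mutually unbiased bases (MUBs) form a smallest informationally complete ensemble for classical shadow tomography on $n$ qubits. Uniform sampling of these bases has exponential variance on some states, but biased sampling reduces it to $poly(n)$ for sparse states, stabilizer states and almost all states. We show that it cannot do so for every state. For every large $n$ we construct a pure state on which the best biased sampling has variance $\exp(\Omega(n^{1/3}/\ln n))$ for an observable of unit Hilbert--Schmidt norm. A separation of the same size from random Clifford measurements holds for adaptive choices of bases and arbitrary post-processing, even for telling apart two known states at constant trace distance. The construction uses a Riccati equation, which has many rational solutions in small characteristic. The failed states have doubly exponentially small measure, yet every pure state is close to one. It also follows that the standard complete sets are not the most incompatible sets of $2^n+1$ measurements: random bases beat them by a superpolynomial factor.
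\end{abstract}

\maketitle

\section{Introduction}

Most experiments on a many-qubit device need only some expectation values $\tr(O\sigma)$ of the prepared state $\sigma$, and not its whole density matrix. Classical shadow tomography \cite{HKP} estimates them from measurements in randomly drawn bases, at a cost set by the ensemble of bases. With all Clifford circuits, one snapshot has variance at most $3\tr(O_0^2)$, where $O_0$ is the traceless part of $O$. This holds for every state and every observable.

In dimension $d=2^n$, an informationally complete ensemble needs at least $d+1$ bases. The standard mutually unbiased bases (MUBs), built from the field with $d$ elements, meet this bound \cite{Ivanovic,WF,Durt}. Wang and Cui \cite{WC} and Zhang, Liu and Zhou \cite{ZLZ} introduced them as a shadow ensemble with simple circuits, and shallower circuits have been found since \cite{logdepth}. Under uniform sampling the variance can be of order $d\,\tr(O_0^2)$. Both works address this by sampling the bases with unequal probabilities, as had been done for Pauli measurements \cite{Hadfield}.

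Wang and Cui divide the states into three classes: the approximately MUBs-average (AMA) states, the MUBs-sparse states, and the rest. On the first two classes a suitable distribution gives variance $poly(n)\tr(O_0^2)$ for every observable. They ask whether the third class behaves in the same way, what share of the states fails, and whether there is an efficient scheme for general observables. The later evidence is encouraging. Biased sampling is efficient for observables of small stabilizer norm \cite{ZLZ}, and uniform sampling is efficient for typical observables \cite{YCZ}. Yang, Chen and Zhu \cite{YCZ} prove that canonical estimators need $\Omega(d^2)$ bases to match Clifford measurements, but their distribution is fixed before the observable is chosen. For MUBs the bad example is a basis vector, and a bias toward its basis removes the problem.

In this work, we show that the third class contains states that no bias can handle. The optimal variance on a state is governed by one number, the sum over all bases of the largest outcome probability. This number is $2$ for stabilizer states and about $n\ln2$ for random states. Our main result, Theorem \ref{thm1}, is that it can be as large as $\exp(\Omega(n^{1/3}/\ln n))$, for every large $n$. Theorem \ref{thm2} turns this into a lower bound for every protocol that measures single copies in the standard MUBs. To our knowledge, the best published lower bound on this number for large $n$ is the linear one given by random states. Its maximum also determines the noise robustness of the standard MUBs \cite{DSFB}. We thereby find that they are not the most robust sets of $d+1$ measurements, as complete sets were conjectured to be \cite{Bavaresco,DSFB}.

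The construction is arithmetic. The phases of the MUBs are quadratic, and we find a large set on which they all become linear. The ingredients have precedents in other settings. We use the classical substitution $x=f'/f$, which links Riccati equations to linear ones. In odd characteristic we apply it to known minimal value set polynomials \cite{BC}. For qubits we use the structure of $\F_2(T)$ over its subfield of fourth powers, as in the work of Sugiyama and Yasuda \cite{SY}. Our counting step is in the spirit of the pigeonhole argument of Erd\H{o}s, Stewart and Tijdeman \cite{EST} for unit equations with many solutions. No result of these three papers is needed in the proofs.

\section{Biased-MUBs classical shadow tomography}

Label the computational basis $\mathcal B_\infty$ by the elements of $\F=\F_{2^n}$, and let $\Tr:\F\to\F_2$ be the field trace. For $a\in\F$, let $\mathcal Q_a$ be the set of maps $Q:\F\to\Z_4$ with
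\begin{equation}\label{quad}
Q(x+y)=Q(x)+Q(y)+2\Tr(axy).
\end{equation}
This set is not empty, and its elements differ from one another exactly by the maps $2b(x)$, with $b$ an $\F_2$-linear functional. The $d$ vectors
\begin{equation}\label{vectors}
|e_Q\rangle=\frac1{\sqrt d}\sum_{x\in\F}i^{Q(x)}|x\rangle,\qquad Q\in\mathcal Q_a,
\end{equation}
form a basis $\mathcal B_a$. The $d+1$ bases $\mathcal B_j$, $j\in\F\cup\{\infty\}$, are mutually unbiased \cite{WF,CCKS,Durt}. Up to labels and phases they are the bases of \cite{WC,ZLZ}, for any choice of irreducible polynomial, and we call them the \emph{standard MUBs}.

We write $P_{jk}$ for the projector onto the $k$th vector of $\mathcal B_j$. By unbiasedness, a traceless operator that is diagonal in one basis has zero diagonal in all the others. Hence every traceless observable satisfies
\begin{equation}\label{expand}
O=\sum_{j,k}o_{jk}P_{jk},\qquad \tr(O^2)=\sum_{j,k}o_{jk}^2,
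\end{equation}
where $o_{jk}=\tr(OP_{jk})$. From now on all observables are traceless.

\subsection{Procedure}

Choose probabilities $w_j>0$ for the bases. For each copy of $\sigma$, draw $j$ and measure in $\mathcal B_j$. If the outcome is $k$, inverting the measurement channel gives the unbiased estimate $o_{jk}/w_j$ of $\tr(O\sigma)$ \cite{WC,ZLZ}. Its second moment is
\begin{equation}\label{moment}
\|O\|_{\sigma,w}^2=\sum_j\frac1{w_j}\sum_k o_{jk}^2\,\tr(\sigma P_{jk}).
\end{equation}
The variance is smaller than this by $\tr(O\sigma)^2\le\tr(O^2)$, a difference that will not matter.

\subsection{Performance}

\begin{definition}[Peak weight]
The peak weight of a state is
\begin{equation}
\lambda(\sigma)=\sum_j\mu_j,\qquad \mu_j=\max_k\tr(\sigma P_{jk}).
\end{equation}
A sequence of $n$-qubit states is called failed if its peak weight grows faster than every polynomial in $n$.
\end{definition}

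The name is justified by the following elementary fact.

\begin{proposition}\label{optimal}
For $w_j=\mu_j/\lambda(\sigma)$, every observable satisfies $\|O\|_{\sigma,w}^2\le\lambda(\sigma)\tr(O^2)$. Conversely, there is an observable $O\neq0$ such that, for every distribution $w$,
\begin{equation}
\|O\|_{\sigma,w}^2\ge(1-1/d)\,\lambda(\sigma)\tr(O^2).
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from equations (\ref{expand}) and (\ref{moment}). For the second, let $k_j$ be a most likely outcome in $\mathcal B_j$ and put $O=\sum_j\sqrt{\mu_j}\,(P_{jk_j}-I/d)$. Then $\tr(O^2)=(1-1/d)\lambda(\sigma)$ and $o_{jk_j}=(1-1/d)\sqrt{\mu_j}$. Keeping only these outcomes in (\ref{moment}) gives
\begin{equation*}
\|O\|_{\sigma,w}^2\ge(1-1/d)^2\sum_j\frac{\mu_j^2}{w_j}\ge(1-1/d)^2\lambda(\sigma)^2,
\end{equation*}
by the Cauchy--Schwarz inequality.
\end{proof}

The familiar classes of states have small peak weight. An AMA state has every $\mu_j\le poly(n)/d$. A state with $t$ nonzero amplitudes in one basis has $\mu_j\le t/d$ in the others \cite{WC}, so $\lambda\le1+t$.

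For a stabilizer state, $\mu_j=(1+s_j)/d$, where $s_j$ counts its nontrivial stabilizers that are diagonal in $\mathcal B_j$. Since $\sum_js_j=d-1$, we get $\lambda=2$ (compare \cite{ZLZ}). Moreover,
\begin{equation}\label{norm}
\|\psi\|_*=\Big(\sum_j\max_k\langle\psi|P_{jk}|\psi\rangle\Big)^{1/2}
\end{equation}
is a norm on $\mathbb C^d$, equal to $\sqrt{\lambda}$ on unit vectors. So a superposition of stabilizer states with coefficients $c_s$ has $\lambda\le2(\sum_s|c_s|)^2$.

For every state one has the known bound \cite{SC,DSFB}
\begin{equation}\label{upper}
\lambda(\sigma)\le1+\sqrt d,
\end{equation}
which is Gershgorin's theorem for the Gram matrix of one vector from each basis.

\section{Failed states}

A single basis contributes at most $1$ to the peak weight. A failed state must therefore have an unusually likely outcome in very many bases at once. Such states exist.

\begin{theorem}\label{thm1}
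There is a constant $c>0$ such that, for every sufficiently large $n$, some pure $n$-qubit state $\psi$ satisfies
\begin{equation}
\lambda(\psi)\ge\exp\!\big(c\,n^{1/3}/\ln n\big)
\end{equation}
for the standard MUBs. In particular, no biased sampling has variance $poly(n)\tr(O^2)$ on $\psi$ for all observables, even if it may depend on both $\psi$ and $O$.
\end{theorem}

The proof is given in Appendix \ref{appA}. The mechanism is easiest to see for qudits of odd prime dimension $p$, where the state can be written down explicitly. In dimension $d=p^n$, the standard MUBs consist of the computational basis and the bases with amplitudes $d^{-1/2}e^{2\pi i\Tr(ax^2+bx)/p}$. Here $a\in\F_{p^n}$ labels the basis and $b$ the vector.

\begin{proposition}\label{odd}
Let $p$ be an odd prime, $n\ge p$ and $r=\lfloor\log_pn\rfloor$. There is an $\F_p$-linear map $\mathcal L$ of $\F_{p^n}$ such that $x^2=\mathcal L(x)$ on a set $S$ of size at least $p^{2^r/r-1}$. The uniform superposition over $S$ has
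\begin{equation}
\lambda\ge|S|\ge\exp\!\big(c_p\,n^{\log_p2}/\ln n\big)
\end{equation}
for large $n$, where $c_p>0$ depends only on $p$.
\end{proposition}

\begin{proof}
Put $q=p^r\le n$ and $T_i=T^{p^i}$. Let $\Gamma$ be the space of polynomials $\gamma=G(T_0,\dots,T_{r-1})$, where $G$ is a multilinear polynomial over $\F_p$ that is invariant under cyclic shifts of its variables. Counting orbits of monomials gives $\dim\Gamma\ge2^r/r$.

The derivative $\gamma'$ is the coefficient of $T_0$ in $G$. It is a polynomial in $T^p$, so $\gamma''=0$. By cyclic invariance, $\gamma^p=G(T_r,T_1,\dots,T_{r-1})$, and hence $\gamma^p-\gamma=(T^q-T)\gamma'$. For $\gamma\ne0$ it follows that
\begin{equation}\label{riccati}
X_\gamma:=\frac{\gamma'}{\gamma}=\frac{\gamma^{p-1}-1}{T^q-T},\qquad X_\gamma^2=-X_\gamma'.
\end{equation}
Since $\deg\gamma\le(q-1)/(p-1)$, each $X_\gamma$ lies in the space of fractions $h/(T^q-T)$ with $\deg h<q$.

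Let $\theta$ have degree $n$ over $\F_p$. Evaluation at $\theta$ is defined and injective on this space, because $r<n$ and $q\le n$. So $\mathcal L(X(\theta))=-X'(\theta)$ is a well-defined linear map, which we extend to the whole field. It agrees with squaring on $S=\{X_\gamma(\theta)\}$. As $X_\gamma$ determines $\gamma$ up to a scalar, $|S|=(|\Gamma|-1)/(p-1)$.

For each $a$, choose $b$ with $\Tr(bx)=-\Tr(a\mathcal L(x))$ for all $x$. The phase of this basis vector is constant on $S$, so its probability is $|S|/d$. Summing over $a$ gives $\lambda\ge|S|$.
\end{proof}

This argument does not work for qubits. Squaring is then linear, and the phases in (\ref{vectors}) are fourth roots of unity. The obstacle to linearity is now the sum of pairwise products in
\begin{equation}\label{polar}
Q\Big(\sum_sx_s\Big)=\sum_sQ(x_s)+2\Tr\Big(a\sum_{s<s'}x_sx_{s'}\Big).
\end{equation}
In addition, the odd values among the $Q(x_s)$ cannot be removed by the choice of outcome.

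We take the $x_s$ to be logarithmic derivatives of small irreducible polynomials. The sum of pairwise products is then a second divided derivative, up to linear terms. It becomes linear on any family of products that spans only two dimensions over $\F_2(T^4)$. We find such a family with at least $8^m$ members, each a product of $m$ factors. The odd values cost only a factor $4^m$, which leaves a peak weight of $2^m$. The construction works with $m$ of order $n^{1/3}/\ln n$.

\section{Comparison with random Clifford measurements}

Theorem \ref{thm1} concerns one estimator. One might hope to do better with a nonlinear estimator, or by learning which bases to measure. By an \emph{adaptive MUBs protocol} we mean any procedure that measures a prescribed number of copies one at a time, each in one of the standard MUBs. The basis may be any randomized function of the earlier outcomes, and the post-processing is arbitrary. This includes measurements of single Pauli observables, since each is diagonal in one of the bases.

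\begin{theorem}\label{thm2}
There are constants $c>0$ and $\ell_0$ with the following property. For all integers $\ell_0\le\ell\le n$, there are an $n$-qubit state $\sigma$ and an observable $O$ with $\tr(O^2)=1$ and rank at most $8^\ell$ such that, for every $0<\epsilon\le\epsilon_0:=1/(3\|O\|_1)$, the operators $\rho_\pm=\sigma\pm\epsilon O$ are states and:
\begin{itemize}
\item[(i)] random Clifford measurements identify which of $\rho_\pm$ is given, with probability at least $2/3$, from $\lceil9/\epsilon^2\rceil$ copies;
\item[(ii)] every adaptive MUBs protocol that does so uses at least
\begin{equation}\label{copies}
\frac1{\epsilon^2}\exp\!\big(c\,\ell^{1/3}/\ln\ell\big)
\end{equation}
copies.
\end{itemize}
Here $\epsilon_0\ge8^{-\ell/2}/3$, and for $\epsilon=\epsilon_0$ the two states have trace distance $1/3$.
\end{theorem}

The proof is given in Appendix \ref{appB}. We discuss three consequences of the two theorems.

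\paragraph{Sample complexity}
An estimate of $\tr(O\rho)$ with error less than $\epsilon$ identifies the state, so (\ref{copies}) is also a lower bound for prediction. Thus no scheme based on the standard MUBs has sample complexity $poly(n)\tr(O^2)/\epsilon^2$ for general observables. The choice $\ell=n$ gives the largest gap. The choice $\ell=\lceil\ln^4n\rceil$ shows that the gap is already superpolynomial when the rank of $O$ and $1/\epsilon$ are quasipolynomial in $n$.

\paragraph{The share of failed states}
Failed states are extremely rare, but they lie close to every pure state.

\begin{corollary}\label{share}
There is a constant $c'>0$ such that the following hold for large $n$. For $\Lambda\ge8n$, the pure states with $\lambda\ge\Lambda$ have Haar measure at most $2\exp(-c'\Lambda\,2^{n/2})$. On the other hand, put $E=\exp(c'n^{1/3}/\ln n)$. Every unit vector is within distance $1/E$ of a unit vector with $\lambda\ge E$.
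\end{corollary}

\paragraph{Incompatibility}
The noise robustness $\eta^*$ of a set of bases is the largest $\eta$ for which the noisy measurements $\{\eta P_{jk}+(1-\eta)I/d\}_k$ are jointly measurable. A smaller value means a more incompatible set. Designolle, Skrzypczyk, Fr\"owis and Brunner \cite{DSFB} prove that any $d+1$ bases satisfy
\begin{equation}\label{eta}
\eta^*\le\frac{\max_\sigma\lambda(\sigma)-1-1/d}{d-1/d},
\end{equation}
with $\lambda$ computed for those bases, and that equality holds for the standard MUBs in every prime power dimension. They ask whether complete sets of MUBs have the smallest $\eta^*$ among all sets of $d+1$ measurements, as conjectured in \cite{Bavaresco}. For the standard sets the answer is no.

\begin{corollary}\label{incompat}
In every dimension $d\ge2$ there are $d+1$ bases with $\eta^*=O(\ln d/d)$. For each fixed prime $p$, the standard MUBs in dimension $d=p^n$ have $\eta^*\ge n^{\omega(1)}/d$ as $n\to\infty$.
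\end{corollary}

Both corollaries are proved in Appendix \ref{appC}.

\section{Conclusion}

We have shown that the standard MUBs have failed states on every sufficiently large number of qubits. Biased sampling works for all but a doubly exponentially small share of the pure states. It does not give a worst-case guarantee within a polynomial factor of random Clifford measurements, and neither does adaptivity or other post-processing. The obstruction comes from the arithmetic of the field that defines the bases, and it is present for every choice of irreducible polynomial.

Several questions remain open here. First, our lower bound on the largest peak weight of the standard MUBs is far from the upper bound (\ref{upper}). Second, our hard observables have superpolynomial rank. We have not decided whether biased sampling of these bases estimates the fidelity with every pure target from $poly(n)$ copies at accuracy $1/poly(n)$. Third, the construction needs small characteristic and says nothing about a single system of large prime dimension.

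\onecolumngrid
\appendix

\section{Construction of the failed states}\label{appA}

For a nonempty set $S\subseteq\F$, define
\begin{equation}\label{gain}
|\psi_S\rangle=\frac1{\sqrt{|S|}}\sum_{x\in S}|x\rangle,\qquad
g_a=\frac1{|S|}\max_{Q\in\mathcal Q_a}\Big|\sum_{x\in S}i^{-Q(x)}\Big|^2,\qquad
\bar g=\frac1d\sum_{a\in\F}g_a .
\end{equation}
The largest outcome probability of $\psi_S$ in $\mathcal B_a$ is $g_a/d$. Hence $1\le g_a\le|S|$ and $\lambda(\psi_S)\ge\bar g$. Theorem \ref{thm1} follows from the case $\ell=n$ of the next statement, together with Proposition \ref{optimal}.

\begin{proposition}\label{main}
There are constants $c_1>0$ and $\ell_0$ such that the following holds for all $\ell_0\le\ell\le n$. There are a nonzero $\F_2$-subspace $V\subseteq\F$ and a set $S\subseteq V$ with
\begin{equation}
\dim V\le\ell,\qquad \dim W\le2\ell,\qquad \bar g\ge\exp\!\big(c_1\ell^{1/3}/\ln\ell\big),
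\end{equation}
where $W$ is the $\F_2$-span of the products $xy$ with $x,y\in V$.
\end{proposition}

\paragraph{The subspace}
Let $r=\lfloor\log_2\ell\rfloor$, and let $\mathcal P$ be the set of irreducible polynomials of degree $r$ in $\F_2[T]$. Their number $N$ satisfies $2^r/(2r)\le N\le2^r/r$ for $r\ge4$. In particular $Nr\le\ell\le n$. For $A\subseteq\mathcal P$ write $f_A=\prod_{P\in A}P$.

Define the second divided derivative $f^{[2]}$ of a polynomial $f$ by
\begin{equation}\label{hasse}
f(T+Z)=f(T)+f'(T)Z+f^{[2]}(T)Z^2\pmod{Z^3}.
\end{equation}
Fix $\theta\in\F$ of degree $n$ over $\F_2$. No $P\in\mathcal P$ vanishes at $\theta$, since $r<n$. Put
\begin{equation}
x_A=\frac{f_A'(\theta)}{f_A(\theta)},\qquad z_A=\frac{f_A^{[2]}(\theta)}{f_A(\theta)},
\end{equation}
and write $x_P,z_P$ when $A=\{P\}$. Multiplying the expansions (\ref{hasse}) of the factors of $f_A$ gives
\begin{equation}\label{leibniz}
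x_A=\sum_{P\in A}x_P,\qquad z_A=\sum_{P\in A}z_P+e_2(A),\qquad e_2(A):=\sum_{\{P,P'\}\subseteq A}x_Px_{P'},
\end{equation}
where the last sum runs over unordered pairs of distinct elements.

The elements $x_P$ are linearly independent over $\F_2$. Indeed, for nonempty $A$ the polynomial $f_A$ is squarefree and nonconstant, so $f_A'\ne0$. Also $\deg f_A'<Nr\le n$, so $f_A'(\theta)\neq0$ and $x_A\ne0$. In particular, distinct sets $A$ have distinct $x_A$.

Let $V$ be the span of the $x_P$, so that $\dim V=N\le\ell$. Every element of $V$ has the form $h(\theta)/f_{\mathcal P}(\theta)$ with $\deg h<\ell$. Every element of $W$ therefore has the form $h(\theta)/f_{\mathcal P}(\theta)^2$ with $\deg h<2\ell$, and $\dim W\le2\ell$.

\paragraph{Many products in one plane}
The field $\F_2(T)$ has dimension four over $\F_2(T^4)$, with basis $1,T,T^2,T^3$. We call a two-dimensional subspace over $\F_2(T^4)$ a \emph{plane}.

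\begin{lemma}\label{planes}
For every $M\ge1$, the polynomials of degree at most $M$ in $\F_2[T]$ are covered by at most $256(M+1)\,2^{2M/3}$ planes.
\end{lemma}

\begin{proof}
Put $U=T^4$ and $D=\lfloor M/4\rfloor$. Write $f=\sum_{i=0}^3T^if_i(U)$, where $\deg f_i\le D$. A \emph{relation} is a vector $s\in\F_2[U]^4$ with $\sum_is_if_i=0$, and its degree is the largest degree of its entries. The relations of degree at most $e$ form an $\F_2$-space of dimension at least
\begin{equation}\label{dimcount}
4(e+1)-(e+D+1)=3e+3-D.
\end{equation}
This is positive for $e=\lfloor D/3\rfloor$. So a nonzero relation $s$ of least degree has degree $\delta\le D/3$.

By minimality, the entries of $s$ have no common factor. Hence the polynomial vectors that are proportional to $s$ over $\F_2(U)$ are its polynomial multiples. Take $e=\lfloor(D-\delta)/2\rfloor$, which is at least $\delta$. The multiples of $s$ of degree at most $e$ form a space of dimension $e-\delta+1$. This is smaller than (\ref{dimcount}), because $2e+2>D-\delta$. So there is a relation $s'$, independent of $s$ over $\F_2(U)$, with
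\begin{equation*}
\deg s+\deg s'\le\frac{D+\delta}2\le\frac{2D}3\le\frac M6 .
\end{equation*}
The common kernel of $s$ and $s'$ is a plane that contains $f$.

It remains to count the pairs. Let $J=\lfloor M/6\rfloor$. For each $0\le\delta\le J$ there are $2^{4(\delta+1)}2^{4(J-\delta+1)}$ pairs of vectors with $\deg s\le\delta$ and $\deg s'\le J-\delta$. The total is at most $(J+1)2^{4J+8}\le256(M+1)2^{2M/3}$.
\end{proof}

Now set
\begin{equation}
m=\Big\lfloor\frac{2^{r/3}}{64\,r}\Big\rfloor .
\end{equation}
For large $\ell$ we have $1\le m\le N$, and $m$ is at least a constant times $\ell^{1/3}/\ln\ell$. The number of $m$-element subsets of $\mathcal P$ is at least $(N/m)^m\ge32^m\,2^{2mr/3}$, and their products have degree $mr$. By Lemma \ref{planes}, there is a family $\mathcal A$ of $m$-element subsets whose products $f_A$ all lie in one plane, with
\begin{equation}\label{size}
|\mathcal A|\ge\frac{32^m}{256(mr+1)}\ge8^m .
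\end{equation}
The last inequality holds for large $\ell$, since $m$ grows exponentially in $r$. We take $S=\{x_A:A\in\mathcal A\}$, so that $S\subseteq V$ and $|S|=|\mathcal A|$.

\paragraph{The pairwise products become linear}

\begin{lemma}\label{linear}
There are elements $v\in\F$ and $y_P\in\F$, $P\in\mathcal P$, such that $e_2(A)=v+\sum_{P\in A}y_P$ for every $A\in\mathcal A$.
\end{lemma}

\begin{proof}
We have $(T+Z)^4=T^4$ modulo $Z^3$. By (\ref{hasse}), the map $f\mapsto(f,f',f^{[2]})$ is therefore linear over $\F_2[T^4]$. Any three of the polynomials $f_A$, $A\in\mathcal A$, satisfy a nontrivial linear relation over this ring, because they lie in a plane. So the $3\times3$ matrix with rows $(f_A,f_A',f_A^{[2]})$ has determinant zero in $\F_2[T]$.

Evaluate at $\theta$ and divide each row by $f_A(\theta)$. This shows that any three of the points $(x_A,z_A)\in\F^2$ are collinear. Their first coordinates are distinct, so all of them lie on one line $z=ux+v$ with $u,v\in\F$. By (\ref{leibniz}), the claim holds with $y_P=ux_P+z_P$.
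\end{proof}

\paragraph{The outcome probabilities}

\begin{lemma}\label{amplitude}
The set $S$ satisfies $\bar g\ge|\mathcal A|/4^m$.
\end{lemma}

\begin{proof}
Fix $a\in\F$. For $Q\in\mathcal Q_a$ and $A\in\mathcal A$, equation (\ref{polar}) and Lemma \ref{linear} give
\begin{equation}\label{phase}
Q(x_A)=2\Tr(av)+\sum_{P\in A}\phi_P,\qquad \phi_P:=Q(x_P)+2\Tr(ay_P)\in\Z_4 .
\end{equation}
Setting $y=x$ in (\ref{quad}) and using $Q(0)=0$ shows that $Q(x)\equiv\Tr(ax^2)\pmod2$. So the parity of $\phi_P$ is $\Tr(ax_P^2)$, whatever the choice of $Q$. Call $P$ even or odd accordingly. We may add any $2b(x)$ with $b$ linear to $Q$, and the $x_P$ are independent. Hence every vector $(\phi_P)_{P\in\mathcal P}$ with these parities arises from some $Q\in\mathcal Q_a$.

Choose $\phi_P=0$ for even $P$. For odd $P$, choose $\phi_P=\pm1$ independently and uniformly, so that $i^{-\phi_P}$ has mean zero. Let $n_a$ be the number of sets $A\in\mathcal A$ that consist only of even polynomials. By (\ref{phase}),
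\begin{equation*}
\mathbb E\sum_{A\in\mathcal A}i^{-Q(x_A)}=(-1)^{\Tr(av)}\,n_a .
\end{equation*}
Some choice of $Q$ thus gives a sum of modulus at least $n_a$, and $g_a\ge n_a^2/|\mathcal A|$.

Squaring is an $\F_2$-linear bijection of $\F$, so the elements $x_P^2$ are also independent. For uniformly random $a$, the bits $\Tr(ax_P^2)$ are therefore independent and uniform. The mean of $n_a$ is then $|\mathcal A|/2^m$, and the mean of $n_a^2$ is at least $|\mathcal A|^2/4^m$.
\end{proof}

Lemma \ref{amplitude} and equation (\ref{size}) give $\bar g\ge2^m$. This proves Proposition \ref{main} and Theorem \ref{thm1}.

\section{Lower bound for adaptive protocols}\label{appB}

Here we prove Theorem \ref{thm2}. Take $V$, $W$ and $S$ from Proposition \ref{main}, and let $N=\dim V\ge1$.

\paragraph{The observable}
The restrictions to $V$ of the maps in $\mathcal Q_a$ are exactly the $2^N$ maps $V\to\Z_4$ that satisfy (\ref{quad}) for $x,y\in V$. Indeed, both sets consist of one such map plus all maps $2b(x)$ with $b$ linear on $V$. Each restriction has $d/2^N$ extensions in $\mathcal Q_a$. The set of restrictions depends only on the class of $a$ modulo
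\begin{equation*}
W^\perp=\{a\in\F:\Tr(aw)=0\text{ for all }w\in W\}.
\end{equation*}
Since $S\subseteq V$, the same is true of $g_a$. For each class choose one restriction that attains the maximum in (\ref{gain}), and call it $R_a$. Define
\begin{equation}
\Pi_a=\sum_{Q\in\mathcal Q_a,\;Q|_V=R_a}|e_Q\rangle\langle e_Q|,\qquad
\Delta=\sum_{a\in\F}\sqrt{g_a}\,\big(\Pi_a-2^{-N}I\big),\qquad
O=\frac{\Delta}{\|\Delta\|_2}.
\end{equation}
Each term of $\Delta$ is traceless and diagonal in its own basis. So the diagonal of $\Delta$ vanishes in $\mathcal B_\infty$, and for $Q\in\mathcal Q_a$,
\begin{equation}\label{diag}
\langle e_Q|\Delta|e_Q\rangle=\sqrt{g_a}\,\big(\mathbf 1[Q|_V=R_a]-2^{-N}\big).
\end{equation}
By (\ref{expand}),
\begin{equation}\label{hs}
\|\Delta\|_2^2=d^2\,2^{-N}(1-2^{-N})\,\bar g\ge\tfrac12\,d^2\,2^{-N}\,\bar g .
\end{equation}

To bound the rank, use (\ref{quad}) and (\ref{vectors}) and sum over the extensions of $R_a$. This gives
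\begin{equation*}
\langle x+h|\Pi_a|x\rangle=
\begin{cases}2^{-N}\,i^{R_a(h)}(-1)^{\Tr(axh)},&h\in V,\\ 0,&h\notin V.\end{cases}
\end{equation*}
Thus $\langle x+h|\Delta|x\rangle$ vanishes unless $h$ is a nonzero element of $V$. In that case it equals $2^{-N}\sum_a\sqrt{g_a}\,i^{R_a(h)}(-1)^{\Tr(axh)}$. The factor $\sqrt{g_a}\,i^{R_a(h)}$ is constant on cosets of $W^\perp$, so the sum vanishes unless $xh\in W$. Hence $\Delta$ has at most $|V||W|\le8^\ell$ nonzero columns. It follows that $O$ has rank at most $8^\ell$ and that $\|O\|_1\le8^{\ell/2}$.

\paragraph{The states}
Let $|O|=\sqrt{O^2}$ and
\begin{equation}
\sigma=\frac13\Big(|\psi_S\rangle\langle\psi_S|+\frac Id+\frac{|O|}{\|O\|_1}\Big).
\end{equation}
For $\epsilon\le\epsilon_0$ we have $\sigma\ge\epsilon|O|$, so $\rho_\pm=\sigma\pm\epsilon O$ are states. Their trace distance is $\epsilon\|O\|_1$, and $\tr(O\rho_\pm)=\tr(O\sigma)\pm\epsilon$. Clifford snapshots estimate $\tr(O\rho_\pm)$ without bias and with variance at most $3$ \cite{HKP}. Chebyshev's inequality then gives part (i).

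\paragraph{The information in one measurement}
In $\mathcal B_\infty$, the states $\rho_\pm$ and $\sigma$ have the same outcome distribution. Now consider $\mathcal B_a$. Under $\sigma$, each of the $d/2^N$ outcomes with $Q|_V=R_a$ has probability at least $g_a/(3d)$, and every other outcome has probability at least $1/(3d)$. By (\ref{diag}), the $\chi^2$ divergence of the outcome distribution of $\rho_\pm$ from that of $\sigma$ is
\begin{equation}\label{chi}
\sum_{Q\in\mathcal Q_a}\frac{\epsilon^2\langle e_Q|O|e_Q\rangle^2}{\langle e_Q|\sigma|e_Q\rangle}
\le\frac{\epsilon^2}{\|\Delta\|_2^2}\Big(\frac d{2^N}\cdot g_a\cdot\frac{3d}{g_a}+d\cdot\frac{g_a}{4^N}\cdot3d\Big)
\le\frac{6\,\epsilon^2d^2\,2^{-N}}{\|\Delta\|_2^2}\le\frac{12\,\epsilon^2}{\bar g}.
\end{equation}
Here we used $g_a\le|S|\le2^N$ and equation (\ref{hs}). This bound is the same for all bases.

Suppose that an adaptive protocol uses $L$ copies. Relative entropy is at most the $\chi^2$ divergence. By the chain rule, the relative entropy of the whole record under $\rho_\pm$ with respect to the record under $\sigma$ is at most $12L\epsilon^2/\bar g$. Pinsker's inequality and the triangle inequality bound the total variation distance between the records under $\rho_+$ and $\rho_-$ by $2\sqrt{6L\epsilon^2/\bar g}$. Success probability $2/3$ requires this distance to be at least $1/3$, so
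\begin{equation}
L\ge\frac{\bar g}{216\,\epsilon^2}.
\end{equation}
Part (ii) follows from Proposition \ref{main}, with $c=c_1/2$ and a larger $\ell_0$ if necessary.

\section{Proofs of the corollaries}\label{appC}

\paragraph{Proof of Corollary \ref{share}}
For a Haar-random state, the outcome probabilities in a fixed basis are uniformly distributed on the simplex. Their maximum has mean $H_d/d$, where $H_d=\sum_{s=1}^d1/s$. So $\mathbb E\lambda=(1+1/d)H_d\le2n$ for $n\ge2$. By (\ref{upper}), the norm (\ref{norm}) is Lipschitz with constant $K=(1+\sqrt d)^{1/2}$.

L\'evy's lemma \cite{Ledoux} states that a $K$-Lipschitz function on the unit sphere of $\mathbb C^d$ exceeds its mean by $t$ with probability at most $2\exp(-c_2dt^2/K^2)$, for an absolute constant $c_2>0$. For $\Lambda\ge8n$, the mean of $\|\cdot\|_*$ is at most $\sqrt{2n}\le\sqrt\Lambda/2$. Taking $t=\sqrt\Lambda/2$ proves the first claim.

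For the second, let $\psi$ be the state of Theorem \ref{thm1} and put $\delta=\lambda(\psi)^{-1/4}$, which is less than $1$ for large $n$. For any unit vector $\varphi$, the triangle inequality gives $\|\varphi+\delta\psi\|_*+\|\varphi-\delta\psi\|_*\ge2\delta\|\psi\|_*$. So one of the vectors $\varphi\pm\delta\psi$ has $\|\cdot\|_*\ge\delta\|\psi\|_*$. Its Euclidean norm lies between $1-\delta$ and $1+\delta$. After normalization it is within $2\delta$ of $\varphi$ and has peak weight at least $\sqrt{\lambda(\psi)}/4$.

\paragraph{Proof of Corollary \ref{incompat}}
The second claim follows from the equality case of (\ref{eta}), with Theorem \ref{thm1} for $p=2$ and Proposition \ref{odd} for odd $p$.

The first claim is a standard net argument (compare \cite{HLSW}). Draw $d+1$ independent Haar-random bases and fix a unit vector $\varphi$. Each outcome probability $X$ has moments $\mathbb EX^s\le s!/d^s$, so $\mathbb Ee^{dX/2}\le2$. Summing over the outcomes of one basis gives $\mathbb Ee^{d\mu_j/2}\le2d$. By independence and Markov's inequality,
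\begin{equation*}
\Pr[\lambda(\varphi)>16\ln d]\le(2d)^{d+1}e^{-8d\ln d}<5^{-2d}\qquad(d\ge2).
\end{equation*}
The unit sphere of $\mathbb C^d$ has a $1/2$-net with at most $5^{2d}$ points. So for some choice of the bases, $\lambda\le16\ln d$ on the whole net. The maximum of the norm (\ref{norm}) on the sphere is at most twice its maximum on the net. Hence $\lambda\le64\ln d$ for all pure states, and by convexity for all states. Equation (\ref{eta}) completes the proof.

\end{document}
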